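# Hölder's Inequality Generates All Smooth Additive Homogeneous Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract**

Homogeneous divergences allow an unnormalized model to be fitted without fixing its scale. The pseudo-spherical divergence and its empirically localized version are both obtained from Hölder's inequality, and both are additive over independent components. In this paper, we ask whether any other inequality could produce an additive divergence. Under mild regularity conditions, the answer is no: every non-negative additive functional of finitely many positive functions is a mixture of infinitesimal gaps in Hölder's inequality. We assume neither monotonicity, nor convexity, nor a functional form. In particular, additive divergences correspond one-to-one to finite measures on the plane. The resulting estimator is Fisher efficient exactly when the measure lies on one line, and the divergence is then a limit of positive combinations of localized pseudo-spherical divergences. We also read localization and convexity off the measure. It follows that no smooth additive divergence is at once localizable, convex, and equivalent to maximum likelihood to second order, although any two of these properties can be combined.

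**Keywords:** homogeneous divergence, additivity, Hölder's inequality, empirical localization, Bergman kernel

## 1. Introduction

A model on a large discrete space is often available only up to a constant factor, and a divergence used to fit it should ignore that factor. The classical example is the pseudo-spherical (PS) divergence (Good, 1971; Fujisawa and Eguchi, 2008), which is the logarithmic gap in Hölder's inequality. Takenouchi and Kanamori (2017) applied this gap to two geometric mixtures of the data distribution and the model. Their localized PS-divergence is computed from the observed points alone and gives a Fisher efficient estimator. Uehara et al. (2020) and Takenouchi (2026) developed related constructions from Bregman divergences. A notable feature of both PS-divergences is additivity: like the Kullback–Leibler (KL) divergence, they split into a sum when the data distribution and the model factorize. This raises the question of how much choice there was in their construction. Is Hölder's inequality one source of additive homogeneous divergences among many, or the only one?

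Existing characterizations do not answer this question. One approach assumes monotonicity. Mu et al. (2021) proved that additive divergences satisfying the data processing inequality are mixtures of Rényi divergences. Extensions to several distributions are given by Haapasalo (2025) and Balsubramani (2026). Additive statistics of a random variable have likewise been classified under monotonicity in a stochastic order (Mu et al., 2024; Whitmeyer, 2026). However, a divergence that ignores unobserved points must violate the data processing inequality (Remark 9). A second approach fixes a functional form, such as a composite score (Kanamori and Fujisawa, 2014) or an $f$-divergence (Cruz et al., 2026), and so cannot exclude divergences of other forms. A third approach uses continuity on all distributions with finite moments and finds only combinations of cumulants (Mattner, 1999). That domain excludes the Hölder gaps, which need exponential moments.

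In this paper, we classify all regular additive divergences, with non-negativity as the only inequality assumed. They are the integrals of the variance of $\log(p/q)$ under the distributions proportional to $p^aq^b$, against a unique measure on the $(a,b)$-plane. This is a case of a theorem for any number of functions. The proof has two main steps. First, additivity turns one real derivative into complex analyticity, so that the functional is given by a contour integral. Second, the asymptotics of Bergman kernels show that this integral is non-negative on convex functions. The theorems based on monotonicity need no differentiability, whereas ours is false without it.

Section 2 gives the settings, and Section 3 states the representation. In Section 4, we show that Fisher efficiency singles out the localized PS-divergences. Section 5 characterizes localization and convexity and derives their conflict with second-order accuracy. The longer proofs are in the appendices.

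## 2. Settings

Let $\mathcal X$ be a finite set with a reference measure $m:\mathcal X\to[0,\infty)$, $m\not\equiv0$, and write $\langle f\rangle=\sum_x m(x)f(x)$. The usual discrete setting is $m\equiv1$. An integer weight $m(x)$ represents that many copies of $x$, and formulas built from brackets remain meaningful for real weights.

Fix $k\ge1$. We consider functionals $D$ that assign a real number $D_m(\boldsymbol f)$ to every $(\mathcal X,m)$ and every vector $\boldsymbol f=(f_1,\dots,f_k)$ of positive functions on $\mathcal X$. We always assume that $D_m(\boldsymbol f)$ depends only on the image of $m$ under $x\mapsto\boldsymbol f(x)$. Thus labels and points of weight zero play no role.

The functional is *additive* if, on product spaces,
$$D_{m\otimes m'}(f_1\otimes f_1',\dots,f_k\otimes f_k')=D_m(\boldsymbol f)+D_{m'}(\boldsymbol f').$$
It is *regular* if the following conditions hold on each $\mathcal X$.

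- (R1) $D_m(\boldsymbol f)$ is continuous in $(m,\boldsymbol f)$, including at points where some weights vanish.
- (R2) For fixed $\boldsymbol f$, it is continuously differentiable in $m$ where all weights are positive.
- (R3) For fixed $(m,\boldsymbol f)$, we have $D_m(f_1^\epsilon,\dots,f_k^\epsilon)=O(\epsilon^2)$ as $\epsilon\to0$.

A *divergence* is a non-negative functional with $k=2$, not identically zero, such that $D_m(p,p)=0$. Neither argument has to be normalized.

**Remark 1** *A non-negative additive functional is automatically homogeneous. The pairs $(m,\boldsymbol f)$ on a one-point space form a group under the product, and a non-negative additive function on a group is zero. Taking a product with such a space shows that rescaling $m$ or any $f_i$ leaves $D$ unchanged. Also, $D$ attains its minimum $0$ at constant functions, so (R3) holds whenever $D$ is twice differentiable in $\boldsymbol f$.*

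**Example 1** *For $\gamma>0$, the PS-divergence*
$$\tfrac1{1+\gamma}\log\langle p^{1+\gamma}\rangle+\tfrac\gamma{1+\gamma}\log\langle q^{1+\gamma}\rangle-\log\langle pq^\gamma\rangle$$
*is regular and additive. So are the KL-divergence and the Rényi divergences of finite positive order between $p/\langle p\rangle$ and $q/\langle q\rangle$.*

**Example 2** *Put $K(a)=\log\langle p^aq^{1-a}\rangle$. For $\alpha'<\alpha$ and $\gamma>0$, the localized PS-divergence*
$$S_{\alpha,\alpha',\gamma}(p,q)=\tfrac1{1+\gamma}K(\alpha)+\tfrac\gamma{1+\gamma}K(\alpha')-K(\bar\alpha),\qquad\bar\alpha=\tfrac{\alpha+\gamma\alpha'}{1+\gamma},\tag{1}$$
*is regular and additive.*

For a probability distribution $r$, we write $V_r[\,\cdot\,]$ for the variance or covariance matrix, $V_r[f,g]$ for the covariance, and $C_r[f,g,h]$ for the third mixed central moment. The total mass of a measure $\mu$ is $|\mu|$, and $\kappa(t)=e^t/(1+e^t)^2$ is the logistic density.

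## 3. Representation of Additive Divergences

For $\boldsymbol s\in\mathbb R^k$, let
$$M(\boldsymbol s)=\langle f_1^{s_1}\cdots f_k^{s_k}\rangle,\qquad r_{\boldsymbol s}=\frac{m\,f_1^{s_1}\cdots f_k^{s_k}}{M(\boldsymbol s)}.$$
Hölder's inequality for these products says that $\log M$ is convex. Its infinitesimal form is $\nabla^2\log M(\boldsymbol s)=V_{r_{\boldsymbol s}}[\log\boldsymbol f]\succeq0$. Our main result says that every regular additive inequality is a mixture of these.

**Theorem 2** *A functional $D$ is non-negative, additive and regular if and only if*
$$D_m(\boldsymbol f)=\int_{\mathbb R^k}\operatorname{tr}\big(\nabla^2\log M(\boldsymbol s)\,\Sigma(d\boldsymbol s)\big)\tag{2}$$
*for a finite measure $\Sigma$ on $\mathbb R^k$ with values in the positive semidefinite $k\times k$ matrices. The measure does not depend on $\mathcal X$, $m$ or $\boldsymbol f$.*

The proof is given in Appendix A.

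**Corollary 3** *Every such $D$ is the pointwise limit of a sequence of finite non-negative combinations of the Hölder gaps*
$$\log M(\boldsymbol s+\boldsymbol t)+\log M(\boldsymbol s-\boldsymbol t)-2\log M(\boldsymbol s).\tag{3}$$

**Proof** Approximate $\Sigma$ weakly by finitely supported positive semidefinite measures, and diagonalize their atoms. Replace each second directional derivative by a second difference quotient with a step tending to zero. For each $M$, the error of this replacement vanishes uniformly in $\boldsymbol s$, because the third derivatives of $\log M$ are bounded. ■

For divergences, the measure is scalar and unique. We write $\boldsymbol s=(a,b)$, so that $r_{a,b}\propto m\,p^aq^b$.

**Theorem 4** *The formula*
$$D^\mu_m(p,q)=\int_{\mathbb R^2}V_{r_{a,b}}\Big[\log\frac pq\Big]\,\mu(da,db)\tag{4}$$
*is a bijection from the non-zero finite positive measures on $\mathbb R^2$ onto the regular additive divergences. Each such divergence vanishes exactly when $p\propto q$ on the support of $m$, and it is determined by its values on two-point spaces.*

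**Proof** Let $D$ be a regular additive divergence, and put $\boldsymbol 1=(1,1)^T$ and $\boldsymbol e=(1,-1)^T$. For positive $m$ and non-constant $p$, Theorem 2 gives
$$0=D_m(p,p)=\int V_{r_{\boldsymbol s}}[\log p]\;\boldsymbol 1^T\Sigma(d\boldsymbol s)\boldsymbol 1 .$$
The variance is positive, so $\boldsymbol 1^T\Sigma\boldsymbol 1=0$. Positive semidefiniteness forces $\Sigma=\mu\,\boldsymbol e\boldsymbol e^T$, which is (4). The converse follows from Theorem 2, and the condition for vanishing is clear from (4).

For $m=(1,e^c)$, $p=(1,e^\xi)$ and $q=(1,e^\eta)$, we have
$$D_m^\mu(p,q)=(\xi-\eta)^2\int\kappa(c+a\xi+b\eta)\,\mu(da,db).\tag{5}$$
The Fourier transform of $\kappa$ is $\pi\omega/\sinh(\pi\omega)$, which has no real zero. Transforming (5) in $c$ therefore determines the Fourier transform of $\mu$ at every $(\xi,\eta)$ with $\xi\ne\eta$. By continuity, it determines $\mu$. ■

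**Example 3** *Since $K''(a)=V_{r_{a,1-a}}[\log(p/q)]$, Taylor's formula shows that the measure of (1) lies on the line $a+b=1$. Its density in $a$ is the triangle*
$$\frac{\min\{\alpha-a,\ \gamma(a-\alpha')\}}{1+\gamma},\qquad\alpha'\le a\le\alpha,\tag{6}$$
*with peak at $\bar\alpha$. The ordinary PS-divergence has a triangular density on the line $a+b=1+\gamma$. The KL-divergence has density $a$ on the segment $0\le a\le1$ of the line $a+b=1$, which is a familiar identity of information geometry (Ay and Amari, 2015).*

The single derivative in (R2) is essential.

**Proposition 5** *There is an additive divergence satisfying (R1) and (R3) that is not of the form (4).*

**Proof** Let $\chi\ge0$ be continuous on $\mathbb C$ and supported in the unit disc centered at $i\pi$, with $\chi(i\pi)=1$. Let $N_m(p,q)$ be the sum of $\chi$ over the zeros, with multiplicity, of the entire function $a\mapsto\langle p^aq^{1-a}\rangle$. Then $N$ is additive, and it is continuous by Hurwitz's theorem. Moreover, $N_m(p,p)=0$, and $N_m(p^\epsilon,q^\epsilon)=0$ for small $\epsilon$.

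For $m=(1,e^c)$, $p=(1,e)$ and $q=(1,1)$, we get $N=\chi(i\pi-c)$. This is non-zero and compactly supported in $c$, whereas (5) is real analytic in $c$. Hence $N$ is not of the form (4). Neither is $N+\mathrm{KL}$, which vanishes only when $p\propto q$. ■

## 4. Estimation with Additive Divergences

From now on, $m\equiv1$ unless it is displayed. Consider an unnormalized exponential model $q_{\boldsymbol\theta}=q_0\exp(\boldsymbol\theta^T\boldsymbol\phi)$, where $1$ and the components of $\boldsymbol\phi$ are linearly independent. Let $\tilde p$ be the empirical distribution of $n$ independent observations from $p=q_{\boldsymbol\theta_0}/\langle q_{\boldsymbol\theta_0}\rangle$.

We define $\hat{\boldsymbol\theta}$ as a minimizer of $D^\mu(\tilde p,q_{\boldsymbol\theta})$ over a compact set with $\boldsymbol\theta_0$ in its interior. It is defined when $\tilde p>0$, an event whose probability tends to one. The estimator is *Fisher efficient* if $\sqrt n(\hat{\boldsymbol\theta}-\boldsymbol\theta_0)$ converges in law to $\mathcal N(\boldsymbol 0,I^{-1})$, where $I=V_p[\boldsymbol\phi]$.

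**Theorem 6** *Put $p_\tau=p^\tau/\langle p^\tau\rangle$ and $H(f,g)=\int V_{p_{a+b}}[f,g]\,d\mu$. Then*
$$\hat{\boldsymbol\theta}-\boldsymbol\theta_0=H(\boldsymbol\phi,\boldsymbol\phi^T)^{-1}H(\boldsymbol\phi,\tilde p/p)+o_p(n^{-1/2}).\tag{7}$$
*Moreover, the following are equivalent.*

- *(a) The estimator is Fisher efficient for every exponential model and every $\boldsymbol\theta_0$.*
- *(b) It is Fisher efficient for the model $\exp(x_1+x_2+\theta x_3)$ on $\{+1,-1\}^3$ at $\theta_0=0$.*
- *(c) The measure $\mu$ is concentrated on the line $a+b=1$.*
- *(d) $D^\mu_m(p,q)=D^\mu_1(mp,mq)$ for all positive $m,p,q$.*

The proof is given in Appendix B. We call such a divergence *efficient* and regard $\mu$ as a measure in the variable $a$, so that
$$D^\mu(p,q)=\int_{\mathbb R}K''(a)\,\mu(da).\tag{8}$$
On this line, the gaps (3) are $2S_{a+\epsilon,a-\epsilon,1}$. Therefore every efficient regular additive divergence is a limit of positive combinations of localized PS-divergences. This is a converse to the efficiency theorem of Takenouchi and Kanamori (2017, Theorem 7).

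**Remark 7** *Condition (d) gives $D_1(p,q)=D_q(p/q,1)$, which is invariance under sufficient statistics. Thus efficiency in one model on eight points forces this invariance on all finite spaces. Conversely, an invariant divergence given only for the counting measure extends to all reference measures by (d).*

## 5. Characterization of Localization and Convexity

In this section, $D^\mu$ has the form (8), and $r_a\propto p^aq^{1-a}$.

### 5.1 Localization

We call $D$ *localizable* if
$$D(p_j,q)\to D(p|_{\mathcal Z},q|_{\mathcal Z})$$
whenever positive probability functions $p_j$ converge to a probability function $p$ with support $\mathcal Z$. Such a divergence extends continuously to empirical distributions with empty cells, and the extension uses the model only at observed points. Any divergence can be restricted to $\mathcal Z$ by convention, but without this property the resulting criterion is discontinuous in $p$.

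**Theorem 8** *The divergence (8) is localizable if and only if $\mu((-\infty,\delta])=o(\delta^2)$ as $\delta\downarrow0$.*

The proof is given in Appendix C. The KL-divergence has $\mu((-\infty,\delta])=\delta^2/2$, so it lies exactly at the threshold. By (6), $S_{\alpha,\alpha',\gamma}$ is localizable if and only if $\alpha'>0$.

**Remark 9** *A localizable $D^\mu$ violates the data processing inequality. For $q=(1,1,1)$ and $p_j\to(\frac12,\frac12,0)$, the divergence tends to zero. After the last two points are merged, it tends to $D^\mu((\frac12,\frac12),(1,2))>0$.*

### 5.2 Convexity

We call $D$ *convex* if $D(p,q_{\boldsymbol\theta})$ is convex in $\boldsymbol\theta$ for every positive $p$ and every exponential model. For $\alpha\ne1$, the *ramp at $\alpha$* is the measure with density $|a-\alpha|$ for $a$ between $\alpha$ and $1$. Its divergence is
$$K(\alpha)-K(1)-(\alpha-1)K'(1).\tag{9}$$

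**Proposition 10** *The divergence (8) is convex if and only if $\mu$ has a convex density on each of $(-\infty,1)$ and $(1,\infty)$. In that case, $\mu$ is a mixture of ramps and a point mass at $1$.*

The proof is given in Appendix D. The triangle (6) has a concave corner at $\bar\alpha$. We thus recover the criterion $\bar\alpha=1$ of Takenouchi and Kanamori (2017, Theorem 4), for each individual triple $(\alpha,\alpha',\gamma)$.

### 5.3 Relationship with the Maximum Likelihood Estimator

Every efficient divergence agrees with the maximum likelihood estimator (MLE) to first order. The next term depends only on the mean of $\mu$.

**Proposition 11** *Suppose that $\int|a|\,d\mu<\infty$. Put $a_\mu=|\mu|^{-1}\int a\,d\mu$ and $\hat v=\log(q_{\hat{\boldsymbol\theta}_{\rm mle}}/\tilde p)$. Then*
$$\hat{\boldsymbol\theta}-\hat{\boldsymbol\theta}_{\rm mle}=\frac{3a_\mu-2}{2}\,I^{-1}C_p[\boldsymbol\phi,\hat v,\hat v]+o_p(n^{-1}).\tag{10}$$
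*The difference is $o_p(n^{-1})$ in every exponential model if and only if $a_\mu=2/3$.*

The proof is given in Appendix E. The number $3a_\mu-2$ plays the role of the curvature of the residual adjustment function of Lindsay (1994). For (1), it equals $\alpha+\bar\alpha+\alpha'-2$.

**Theorem 12** *No regular additive divergence that is three times continuously differentiable in $q$ has all of the following properties:*

- *(i) it is localizable;*
- *(ii) it is convex;*
- *(iii) its estimator is within $o_p(n^{-1})$ of the MLE in every exponential model.*

*Any two of the three can be achieved.*

**Proof** Suppose that all three hold. By (iii) and Theorems 4 and 6, the divergence has the form (8). By (i) and Theorem 8, $\mu$ is concentrated on $(0,\infty)$.

We first show that its mean is finite. For $p=(1,e^{-1})$ and $q=(1,e^{\epsilon-1})$, the divergence is
$$F(\epsilon)=\epsilon^2\int\kappa((1-a)\epsilon-1)\,d\mu .$$
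The function $\omega(t)=\{\kappa(t-1)-\kappa(t+1)\}/t$ extends to a bounded, continuous, positive function on $\mathbb R$. Since $F$ is $C^3$ and $F'(0)=0$,
$$\int(1-a)\,\omega((1-a)\epsilon)\,d\mu=\frac{F(\epsilon)-F(-\epsilon)}{\epsilon^3}=O(1).$$
The part of the integral over $(0,1]$ is bounded, so Fatou's lemma gives $\int(a-1)_+\,d\mu<\infty$.

By (ii), $\mu$ is a mixture of ramps and a point mass at $1$. A ramp at $\alpha\le0$ gives mass at least $\delta^2/2$ to $(-\infty,\delta]$ for $0<\delta<1$. By Theorem 8, these ramps have weight zero. A ramp at $\alpha>0$ has mean $(2+\alpha)/3>2/3$. Hence $a_\mu>2/3$, which contradicts (iii) by Proposition 11.

Finally, the KL-divergence has (ii) and (iii). The divergence (1) with $\alpha'>0$ and $\bar\alpha=1$ has (i) and (ii). The divergence $S_{1,1/3,1}$ has (i) and (iii). ■

## 6. Conclusions

We showed that Hölder's inequality accounts for every regular non-negative additive functional. For divergences, the result gives a parametrization by measures on the plane, in which Fisher efficiency selects the line occupied by the localized PS-divergences. On that line, localization, convexity and second-order accuracy are conditions on the lower tail, the shape and the mean of the measure, and they cannot all hold.

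Two cases remain outside the classification. The first consists of divergences that are merely continuous, among which Proposition 5 gives further examples. The second consists of divergences that are defined only for the counting measure and have no regular extension to real weights.

## Appendix A. Proof of Theorem 2

Suppose first that (2) holds. Non-negativity is clear, and additivity holds because $M$ is multiplicative on product spaces. The matrix $V_{r_{\boldsymbol s}}[\log\boldsymbol f]$ and its derivatives in $\log m(x)$ are bounded by a constant times $\max_x|\log\boldsymbol f(x)|^2$, uniformly in $\boldsymbol s$. This bound gives (R3), and dominated convergence gives (R1) and (R2).

Conversely, let $D$ be non-negative, additive and regular. The exponential sum $M$ determines the image of $m$ under $\boldsymbol f$, so we can write $D_m(\boldsymbol f)=\Phi(M)$. The function $\Phi\ge0$ is defined on all non-zero finite sums $\sum_jc_je^{\boldsymbol s\cdot\boldsymbol w_j}$ with $c_j\ge0$. It satisfies $\Phi(MN)=\Phi(M)+\Phi(N)$, and it vanishes on sums with one term by Remark 1.

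Fix a mesh $h\in\{1,\frac12,\frac14,\dots\}$ and put
$$z_i=e^{hs_i},\qquad y_i=\frac{z_i}{1+z_i},\qquad\ell_i=\log(1+z_i).$$
The coordinates $\boldsymbol y$ identify $\mathbb R^k$ with the interior of the cube $Y=[0,1]^k$.

### A.1 Extension to a Linear Functional

Let $\mathcal F$ be the set of real polynomials in $\boldsymbol y$ that are positive on $Y$. For $F\in\mathcal F$ and large $n$, the function $F\prod_i(1+z_i)^n$ is a polynomial in $\boldsymbol z$ of degree at most $n$ in each variable. Its coefficient of $\boldsymbol z^{\boldsymbol j}$, divided by $\prod_i\binom n{j_i}$, equals $F(\boldsymbol j/n)+O(1/n)$ uniformly in $\boldsymbol j$, as one checks on monomials. Hence all $(n+1)^k$ coefficients are positive for large $n$. This is the classical argument of Bernstein and Pólya. Define
$$\Psi(F)=\Phi\Big(F\prod_i(1+z_i)^n\Big)-n\sum_i\Phi(1+z_i).$$
By additivity, $\Psi(F)$ does not depend on $n$, $\Psi(FF')=\Psi(F)+\Psi(F')$, and $\Psi$ vanishes on constants. Among polynomials of bounded degree, one $n$ works in a neighborhood of any given $F$. Thus $\Psi$ is continuously differentiable there by (R2).

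For $\rho>0$, let $\Omega_\rho$ be the closed $\rho$-neighborhood of $[0,1]$ in $\mathbb C$.

**Lemma 13** *There is a linear functional $L$ on the germs of holomorphic functions around $Y$, real on functions that are real on $Y$, with the following properties.*

- *(a) $|L(g)|\le C_\rho\sup_{\Omega_\rho^k}|g|$ whenever $g$ is holomorphic near $\Omega_\rho^k$.*
- *(b) $L(\log F)=\Psi(F)$ for every $F\in\mathcal F$. In particular, $L(1)=0$.*

**Proof** For $F\in\mathcal F$ and a real polynomial $G$, put
$$L(G/F)=\frac d{d\epsilon}\Psi(F+\epsilon G)\Big|_{\epsilon=0}.$$
Multiplying $F$ and $G$ by an element of $\mathcal F$ does not change this derivative. Using common denominators, we see that $L$ is well defined and linear. Extend it complex-linearly. It is then defined on every ratio $G/F$ of complex polynomials with $F$ zero-free on $Y$, because $G/F=G\bar F/(F\bar F)$, where the bar conjugates the coefficients.

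Since $\Psi$ is $C^1$, the value $L(G/F)$ is continuous in the coefficients of $F$ and $G$ when the degrees are bounded. Suppose that these coefficients depend holomorphically on a complex parameter $\zeta$. By linearity, the difference quotient of $L(G_\zeta/F_\zeta)$ is
$$L\left(\frac{(G_{\zeta'}F_\zeta-G_\zeta F_{\zeta'})/(\zeta'-\zeta)}{F_\zeta F_{\zeta'}}\right).$$
By the same continuity, this converges as $\zeta'\to\zeta$. Thus $L(G_\zeta/F_\zeta)$ is holomorphic in $\zeta$.

Let $R(y_1,\boldsymbol y')$ be a rational function whose denominator is zero-free on $\Omega_\rho\times[0,1]^{k-1}$. Consider
$$A(\zeta)=L\Big(\frac{R}{\zeta-y_1}\Big),\qquad B(\zeta)=L\Big(\frac{R(\zeta,\boldsymbol y')-R(y_1,\boldsymbol y')}{\zeta-y_1}\Big).$$
The function $A$ is holomorphic outside $[0,1]$, and $\zeta A(\zeta)=L(R/(1-y_1/\zeta))\to L(R)$ as $\zeta\to\infty$. Hence $\oint_{\partial\Omega_\rho}A\,d\zeta=2\pi i\,L(R)$. In $B$, the factor $\zeta-y_1$ cancels, so $B$ is holomorphic near $\Omega_\rho$ and its integral is zero. Adding the two integrals gives
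$$L(R)=\frac1{2\pi i}\oint_{\partial\Omega_\rho}L\Big(\frac{R(\zeta,\boldsymbol y')}{\zeta-y_1}\Big)\,d\zeta .$$
If the denominator of $R$ is zero-free on $\Omega_\rho^k$, we can repeat this step in each variable. We obtain
$$L(R)=\frac1{(2\pi i)^k}\oint_{(\partial\Omega_\rho)^k}R(\boldsymbol\zeta)\,\Gamma(\boldsymbol\zeta)\,d\boldsymbol\zeta,\qquad\Gamma(\boldsymbol\zeta)=L\Big(\prod_j\frac1{\zeta_j-y_j}\Big).\tag{11}$$

The function $\Gamma$ is continuous and separately holomorphic on $(\mathbb C\setminus[0,1])^k$, and $\Gamma(\bar{\boldsymbol\zeta})=\overline{\Gamma(\boldsymbol\zeta)}$. Use the integral in (11) to define $L(g)$ for every $g$ holomorphic near $Y$. By Cauchy's theorem, the value is the same for all $\rho$ such that $g$ is holomorphic near $\Omega_\rho^k$. This proves (a), and the symmetry of $\Gamma$ gives the claim on real functions.

For (b), choose $\rho$ so small that $\operatorname{Re}F>0$ on $\Omega_\rho^k$. Then (11) and Fubini's theorem give
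$$\Psi(F)=\int_0^1L\Big(\frac{F-1}{1+t(F-1)}\Big)dt=L(\log F).\qquad\blacksquare$$

Let $\mathcal U$ be the real vector space of functions $u=\sum_ic_i\ell_i+g(\boldsymbol y)$ with $g$ real analytic near $Y$. The decomposition is unique because $g$ is bounded on $Y$. Define a linear functional on $\mathcal U$ by
$$\Lambda(u)=\sum_ic_i\,\Phi(1+z_i)+L(g).$$

Call $M$ *full* if it is a polynomial in $\boldsymbol z$ with non-negative coefficients, of degree $n_i$ in $z_i$, and all corner monomials $\prod_iz_i^{j_i}$ with $j_i\in\{0,n_i\}$ have positive coefficients. In that case $M/\prod_i(1+z_i)^{n_i}\in\mathcal F$. Lemma 13(b) and additivity give
$$\log M\in\mathcal U,\qquad\Lambda(\log M)=\Phi(M)\ge0 .\tag{12}$$

### A.2 Positivity on Convex Functions

Put $W=\operatorname{diag}\big(h\sqrt{y_i(1-y_i)}\big)$ and $\mathcal Hu=W^{-1}(\nabla_{\boldsymbol s}^2u)W^{-1}$. Writing $\partial_i=\partial/\partial y_i$, we have
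$$(\mathcal Hu)_{ii}=c_i+\partial_i\{y_i(1-y_i)\partial_ig\},\qquad(\mathcal Hu)_{ij}=\sqrt{y_i(1-y_i)y_j(1-y_j)}\;\partial_i\partial_jg\quad(i\ne j).$$
Thus $\mathcal Hu$ extends continuously to $Y$, and $\mathcal H(\sum_i\ell_i)$ is the identity matrix $E$.

We want to pass from (12) to all convex $u\in\mathcal U$. Lemma 13(a) requires approximation on a fixed complex neighborhood of $Y$, which the following known theorem supplies. The approximation of positively curved metrics by Bergman kernels is due to Tian (1990), and Catlin and D'Angelo (1999) used these kernels to prove positivity theorems of Pólya type.

**Theorem 14** (Rouby et al., 2020; Deleporte, 2021; see also Hezari and Xu, 2021) *Let $\mathcal L$ be a holomorphic line bundle on a compact complex manifold of dimension $k$, with a real-analytic Hermitian metric of positive curvature. Write the metric in a local frame as $e^{-\varphi}$. Let $\psi(\zeta,\bar\eta)$ be the function, holomorphic in $(\zeta,\bar\eta)$ near the diagonal, with $\psi(\zeta,\bar\zeta)=\varphi(\zeta)$. Put $B_n(\zeta,\eta)=\sum_j\sigma_j(\zeta)\overline{\sigma_j(\eta)}$, where $(\sigma_j)$ is an orthonormal basis of the holomorphic sections of $\mathcal L^{\otimes n}$ for the induced metric and the volume form of the curvature.*

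*Then there is a constant $c_0>0$ such that every point has a neighborhood $U$ and a number $\delta>0$, both independent of $n$, with*
$$B_n(\zeta,\eta)=c_0n^ke^{n\psi(\zeta,\bar\eta)}\{1+O(n^{-1})\}+O\big(e^{n(\varphi(\zeta)+\varphi(\eta))/2-\delta n}\big)$$
*uniformly on $U\times U$.*

Shrink $U$ until $\frac12(\varphi(\zeta)+\varphi(\eta))-\operatorname{Re}\psi(\zeta,\bar\eta)<\delta/2$ on $U\times U$. Then
$$B_n\,e^{-n\psi}/(c_0n^k)\to1\quad\text{uniformly on }U\times U.\tag{13}$$

**Lemma 15** *If $u\in\mathcal U$ and $\mathcal Hu\succeq0$ on $Y$, then $\Lambda(u)\ge0$.*

**Proof** Adding small positive multiples of the $\ell_i$ changes $\Lambda(u)$ arbitrarily little. We may therefore assume that $\mathcal Hu\succeq\epsilon E$ for some $\epsilon>0$ and that the $c_i$ are rational. They are positive, since $c_i=\int_0^1(\mathcal Hu)_{ii}\,dy_i$. After multiplying $u$ by a positive integer, we may assume that they are integers.

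Let $\varphi(\boldsymbol\zeta)$ be the value of $u$ at $z_i=|\zeta_i|^2$. The term $\sum_ic_i\log(1+|\zeta_i|^2)$ is the Fubini–Study weight of the line bundle $\mathcal O(c_1,\dots,c_k)$ on $(\mathbb{CP}^1)^k$. The term $g$ is real analytic on that manifold, because each $y_i=|\zeta_i|^2/(1+|\zeta_i|^2)$ is. Thus $e^{-\varphi}$ is a real-analytic metric on this bundle. Where all $\zeta_i\ne0,\infty$,
$$\frac{\partial^2\varphi}{\partial\zeta_i\,\partial\bar\zeta_j}=\frac1{h^2\zeta_i\bar\zeta_j}\,\frac{\partial^2u}{\partial s_i\,\partial s_j}.$$
Since $\nabla^2u\succeq\epsilon\nabla^2\sum_i\ell_i$, the curvature is at least $\epsilon$ times the product Fubini–Study form on this dense set, and hence everywhere. Theorem 14 therefore applies.

The monomials $\boldsymbol\zeta^{\boldsymbol j}$ with $0\le j_i\le nc_i$ form a basis of the sections of the $n$-th power. They are orthogonal, because the metric and the volume form are invariant under rotation of each $\zeta_i$. Hence $B_n(\boldsymbol\zeta,\boldsymbol\eta)$ is the value at $z_i=\zeta_i\bar\eta_i$ of the full polynomial
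$$M_n(\boldsymbol z)=\sum_{\boldsymbol j}\boldsymbol z^{\boldsymbol j}/\|\boldsymbol\zeta^{\boldsymbol j}\|^2 .$$
Likewise, $\psi$ is the analytic continuation of $u$ to $z_i=\zeta_i\bar\eta_i$. With $F_n=M_n/\prod_i(1+z_i)^{nc_i}\in\mathcal F$, the limit (13) reads
$$F_n(\boldsymbol y)\,e^{-ng(\boldsymbol y)}/(c_0n^k)\to1.\tag{14}$$

Multiplication $\mathbb C^2\to\mathbb C$ is an open map, also at the origin. So (14) holds uniformly on a complex neighborhood of each point of $[0,1)^k$. Points with $y_i=1$ are covered by the chart $1/\zeta_i$, which exchanges $y_i$ and $1-y_i$ and leaves the ratio in (13) unchanged. By compactness, (14) holds uniformly near $\Omega_\rho^k$ for some $\rho>0$.

Taking the principal logarithm, we see that $\log F_n-ng-\log(c_0n^k)$ extends holomorphically to that neighborhood for large $n$ and tends uniformly to zero. Lemma 13 and (12) now give
$$0\le\Phi(M_n)=n\Lambda(u)+o(1).$$
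Hence $\Lambda(u)\ge0$. ■

### A.3 Construction of the Measure

Applying Lemma 15 to $\pm u$ shows that $\mathcal Hu=0$ implies $\Lambda(u)=0$. Thus $\mathcal Hu\mapsto\Lambda(u)$ is a well-defined positive linear functional on a subspace of the continuous symmetric-matrix-valued functions on $Y$. This subspace contains the order unit $E$, so the functional extends positively to the whole space by the M. Riesz extension theorem. The Riesz representation theorem then gives a positive semidefinite measure $T_h$ on $Y$ such that
$$\Phi(M)=\int_Y\operatorname{tr}\big((\mathcal H\log M)\,dT_h\big)\quad\text{for every full }M.\tag{15}$$
By (R3), we also have $\operatorname{tr}T_h(Y)=\sum_i\Phi(1+e^{hs_i})\le Ch^2$, with $C$ independent of $h$.

On the interior of $Y$, identified with $\mathbb R^k$, put $d\Sigma_h=W^{-1}\,dT_h\,W^{-1}$. There the integrand in (15) becomes $\operatorname{tr}(\nabla^2\log M\,d\Sigma_h)$. As $h\to0$, we have $W/h\to E/2$ uniformly on each compact set $Q\subset\mathbb R^k$. Hence $\limsup\operatorname{tr}\Sigma_h(Q)\le4C$. Along a subsequence, $\Sigma_h$ converges vaguely to a positive semidefinite measure $\Sigma$ of total trace at most $4C$.

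It remains to show that no part of (15) is lost at infinity. Let $M$ be full for some mesh, and hence for all finer meshes. Let $c>0$ be its constant term. For small $\epsilon>0$, consider
$$N_\epsilon=e^{s_1+\dots+s_k}+\epsilon M\prod_i(1+e^{2s_i}).$$
This is full for the same meshes, and $\Phi(N_\epsilon)\to0$ as $\epsilon\to0$ by (R1). The ratio of its second term to its first is at least $\epsilon c\exp(\max_i|s_i|)$. It is therefore at least one outside a compact cube $Q_\epsilon\subset\mathbb R^k$ that does not depend on $h$.

For exponential sums $N=N'+N''$ with non-negative coefficients, the law of total variance gives $\nabla^2\log N\succeq(N''/N)\nabla^2\log N''$. Since each $\log(1+e^{2s_i})$ is convex, it follows that
$$\mathcal H\log N_\epsilon\succeq\tfrac12\,\mathcal H\log M$$
outside $Q_\epsilon$. By continuity, this also holds on the boundary of $Y$. Apply (15) to $M$ and to $N_\epsilon$. For every continuous compactly supported $\chi$ with $1_{Q_\epsilon}\le\chi\le1$, we obtain
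$$0\le\Phi(M)-\int\chi\operatorname{tr}(\nabla^2\log M\,d\Sigma_h)\le2\Phi(N_\epsilon).$$
Let $h\to0$ along the subsequence, then $\chi\uparrow1$, and finally $\epsilon\to0$. This proves (2) for every $M$ that is full for some mesh.

For a general $M$, multiply by a single exponential so that all exponent vectors lie in $(0,J)^k$ for an integer $J$. This changes neither side of (2). Approximate the exponent vectors by dyadic ones, and add the $2^k$ corners of $[0,J]^k$ with weights tending to zero. Each resulting sum is full for some mesh. Both sides of (2) satisfy (R1), so the identity passes to the limit. ■

## Appendix B. Proof of Theorem 6

We have $D^\mu(p',p'e^v)=\int V_r[v]\,d\mu$ with $r\propto p'^{\,a+b}e^{bv}$. The coefficients of the quadratic form $V_r$ are bounded, and for each $(a,b)$ they converge to those of $V_{p_{a+b}}$ as $(p',v)\to(p,0)$. Hence
$$D^\mu(p',p'e^v)=H(v,v)+o(|v|^2).\tag{16}$$
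The form $H$ is positive definite modulo constants.

On the compact parameter set, $D^\mu(\tilde p,q_{\boldsymbol\theta})$ converges uniformly in probability to $D^\mu(p,q_{\boldsymbol\theta})$, which vanishes only at $\boldsymbol\theta_0$. So $\hat{\boldsymbol\theta}$ is consistent. By homogeneity, we can apply (16) with $p'=\tilde p$ and
$$v_{\boldsymbol\theta}=(\boldsymbol\theta-\boldsymbol\theta_0)^T\boldsymbol\phi-\log(\tilde p/p).\tag{17}$$
Comparing the criterion at $\hat{\boldsymbol\theta}$ and at $\boldsymbol\theta_0$ gives $\hat{\boldsymbol\theta}-\boldsymbol\theta_0=O_p(n^{-1/2})$. Comparing it at $\hat{\boldsymbol\theta}$ and at the minimizer of the quadratic $H(v_{\boldsymbol\theta},v_{\boldsymbol\theta})$ shows that these two points differ by $o_p(n^{-1/2})$. Since $\log(\tilde p/p)=\tilde p/p-1+O_p(n^{-1})$, we obtain (7).

(c) implies (d), because $m\,p^aq^{1-a}=(mp)^a(mq)^{1-a}$.

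If (d) holds, then
$$D_1^\mu(p,pe^v)=D_p^\mu(1,e^v)=|\mu|V_p[v]+o(|v|^2),$$
so $H=|\mu|V_p$. The leading term of (7) becomes $I^{-1}\langle(\tilde p-p)\boldsymbol\phi\rangle$, and the central limit theorem gives (a). Clearly (a) implies (b).

Assume (b), and normalize $|\mu|=1$. In this model $I=1$ and $p_\tau(\boldsymbol x)=\frac12\pi_\tau(x_1)\pi_\tau(x_2)$, where $\pi_\tau(x)=e^{\tau x}/(2\cosh\tau)$. Put $w=p^{-1}\int p_{a+b}\,d\mu$. This function does not depend on $x_3$, and $\langle pw\rangle=1$. Since $x_3$ has mean zero under every $p_\tau$, equation (7) becomes
$$\hat\theta=\langle\tilde p\,w\,x_3\rangle+o_p(n^{-1/2}).$$
The asymptotic variance is $\langle pw^2\rangle$, so efficiency forces $w\equiv1$. Consequently,
$$\int\pi_{a+b}(1)\,d\mu=\pi_1(1),\qquad\int\pi_{a+b}(1)^2\,d\mu=\pi_1(1)^2 .$$
Thus $\pi_{a+b}(1)=\pi_1(1)$ for $\mu$-almost every $(a,b)$, which is (c). ■

## Appendix C. Proof of Theorem 8

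Suppose that $D^\mu$ is localizable. For $q=(1,1)$ and $p\propto(1,e^{-T})$,
$$D^\mu(p,q)=T^2\int\kappa(aT)\,d\mu\ge\kappa(1)\,T^2\mu([-1/T,1/T]).$$
The left side tends to zero as $T\to\infty$, so $\mu([-\delta,\delta])=o(\delta^2)$.

Next take $q=(1,1,e)$ and $p\propto(1,e^{-T},e^{-T})$. The divergence again tends to zero. For $a<0$, the distribution $r_a$ concentrates on the last two points, where the conditional variance of $\log(p/q)$ is $\kappa(1-a)$. Hence $\liminf K''(a)\ge\kappa(1-a)>0$, and Fatou's lemma gives $\mu((-\infty,0))=0$.

Conversely, assume the condition on $\mu$. Then $\mu$ is concentrated on $(0,\infty)$, and $\mu((0,\delta])\le C\delta^2$ for all $\delta>0$. Let $p_j\to p$ and put $v_j=\log(p_j/q)$. The integrand in (8) for $(p_j,q)$ is
$$\sum_{\{x,x'\}}r_a(x)\,r_a(x')\,\{v_j(x)-v_j(x')\}^2 ,$$
where the sum is over unordered pairs. The terms with $x,x'\in\mathcal Z$ are uniformly bounded, and for every $a>0$ they converge to the corresponding terms for $(p|_{\mathcal Z},q|_{\mathcal Z})$. Their integrals therefore converge.

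In any other pair, let $x$ be the point with the smaller value of $p_j$, and put $T=-\log p_j(x)$, which tends to infinity. For large $j$, we have $|v_j(x)-v_j(x')|\le2T$. Comparison with a fixed point of $\mathcal Z$ gives $r_a(x)\le C'e^{-aT/2}$ for all $a>0$. The integral of this term is thus at most a constant times
$$T^2\int e^{-aT/2}\,d\mu=\frac12\int_0^\infty e^{-t/2}\,T^2\mu((0,t/T])\,dt .$$
This tends to zero by dominated convergence. ■

## Appendix D. Proof of Proposition 10

A non-negative integrable convex function $w$ on $(1,\infty)$ tends to zero at infinity, as does its right derivative. Hence $w(a)=\int(\alpha-a)_+\,w''(d\alpha)$, and the mirror formula holds on $(-\infty,1)$. So a measure satisfying the stated condition is a mixture of ramps and a point mass at $1$.

As a function of $\log q$, (9) is a log-sum-exp function plus an affine function. The point mass gives the quadratic $V_{r_1}[\log(p/q)]$, in which $r_1$ does not depend on $q$. Both are convex, and so is their mixture.

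Conversely, suppose that $D^\mu$ is convex. Take $p=(1,e^\xi)$ and $q_\theta=(1,e^\theta)$, for which
$$\partial_\theta^2K(a)=(1-a)^2\kappa(\theta+a(\xi-\theta)).$$
When $\xi\ne\theta$, exponential decay in $a$ permits differentiation under the integral in (8). Choosing $\xi-\theta=\lambda$ and $\theta=-\lambda a_0$ gives
$$\int\partial_a^2\{(1-a)^2\kappa(\lambda(a-a_0))\}\,\mu(da)\ge0\qquad(\lambda>0,\ a_0\in\mathbb R).$$
Multiply by $\lambda\chi(a_0)$, where $\chi\ge0$ is smooth with compact support, and integrate over $a_0$. As $\lambda\to\infty$, the convolution of $\chi$ with $\lambda\kappa(\lambda\,\cdot)$ and its first two derivatives converge to those of $\chi$. They are $O(e^{-|a|/2})$ uniformly in $\lambda\ge1$. Therefore
$$\int\{(1-a)^2\chi(a)\}''\,\mu(da)\ge0 .$$
This says that $\mu''\ge0$ in the sense of distributions on $\mathbb R\setminus\{1\}$. Hence $\mu$ has a convex density on each half-line. ■

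## Appendix E. Proof of Proposition 11

Let $v=v_{\boldsymbol\theta}$ be as in (17), so that $r_a\propto\tilde p\,e^{(1-a)v}$. The first moment of $\mu$ permits differentiation under the integral:
$$\partial_{\boldsymbol\theta}D^\mu(\tilde p,q_{\boldsymbol\theta})=\int\{2V_{r_a}[\boldsymbol\phi,v]+(1-a)C_{r_a}[\boldsymbol\phi,v,v]\}\,d\mu .$$
Also,
$$V_{r_a}[\boldsymbol\phi,v]=V_{\tilde p}[\boldsymbol\phi,v]+(1-a)\int_0^1C_{r_{1-t(1-a)}}[\boldsymbol\phi,v,v]\,dt .$$
As $(\tilde p,v)\to(p,0)$, dominated convergence yields
$$|\mu|^{-1}\partial_{\boldsymbol\theta}D^\mu=2V_{\tilde p}[\boldsymbol\phi,v]+3(1-a_\mu)C_p[\boldsymbol\phi,v,v]+o(|v|^2).$$
The MLE is the case of the KL-divergence, whose measure has mean $2/3$. With probability tending to one, each estimator is a zero of its own gradient. By Theorem 6, the two estimators differ by $o_p(n^{-1/2})$, so their values of $C_p[\boldsymbol\phi,v,v]$ differ by $o_p(n^{-1})$. Subtracting the two equations gives
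$$2V_{\tilde p}[\boldsymbol\phi](\hat{\boldsymbol\theta}-\hat{\boldsymbol\theta}_{\rm mle})=(3a_\mu-2)\,C_p[\boldsymbol\phi,\hat v,\hat v]+o_p(n^{-1}),$$
which proves (10).

To see that the leading term need not vanish, let $p$ be uniform on three points and let $\phi$ be the indicator of the first. Up to an additive constant, $\hat v=(0,d_n,-d_n)+O_p(n^{-1})$, where $\sqrt n\,d_n$ has a non-degenerate normal limit. Then $C_p[\phi,\hat v,\hat v]=-\frac29d_n^2+o_p(n^{-1})$, which is not $o_p(n^{-1})$. ■
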